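# Polyak–Łojasiewicz Differential Privacy: From One Record to $m+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polyak–Łojasiewicz (PL) condition often replaces strong convexity in differentially private learning. Unlike convexity, it does not pass from single records to their average. In this paper, we determine the minimax excess empirical risk in dimension $m$ when every weighted average of at most $s$ losses is PL. Up to logarithmic factors, and for a large enough condition number $\kappa$, it equals
$$\frac{G^2}{\mu}\left[\frac{m}{n^2\epsilon^2}+\min\left\{\gamma_s,\frac{m\sqrt{\gamma_s}}{n\epsilon}\right\}\right],\qquad \gamma_s=\Big(\frac1s-\frac1{m+1}\Big)_+ .$$
We first construct losses showing that, for every $s\le m$, no private algorithm beats order $1/n$. Then we give matching algorithms, which attain order $1/n^2$ from $s=m+1$ on. When every dataset of size $n$ is PL, they replace the factor $\kappa\log n$ in the bound of Kang et al. by $\log\kappa$.

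## 1 Introduction

Empirical risk minimization (ERM) is a basic task in differential privacy (DP) [2]. For $\mu$-strongly convex, $G$-Lipschitz losses, the optimal excess risk is $mG^2/(\mu n^2\epsilon^2)$ up to logarithms [3]. Several works obtain this order in $n$ from the PL condition [4] instead of convexity. In particular, Kang, Li, Liu and Wang [1] state the bound $\mathcal O(mG^2\log(1/\delta)\log n/(n^2\epsilon^2))$, whose constant hides the factor $\kappa/\mu$.

Two problems remain. First, the assumption has several meanings. Theorems 1 and 6 of [1] state it for the loss of one record. Their proofs use it for the empirical risk, and the generalization proof also uses it on adjacent datasets. It is not known how many records the condition must cover for the rate to hold. Second, even if all datasets are PL, the known bounds exceed the strongly convex rate by a factor $\kappa$.

We address both problems by calling a loss *$s$-wise PL* if all weighted averages over at most $s$ records are PL. Our contributions are as follows.

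First, we prove a lower bound of order $1/n$ for every $s\le m$. Thus the rate of [1] is unattainable when PL is assumed record by record, and it stays unattainable when PL is assumed for every $m$ records.

Second, we show that $m+1$ records suffice. In that case, or when every dataset of size $n$ is PL, gradient descent with a denoised gradient comes within a factor $\log\kappa$ of the strongly convex rate, with no factor $\log n$.

Third, we match the lower bound for intermediate $s$. For $s\le m/2$, $\kappa\ge\sqrt{2s}$ and large $n$, the bounds agree up to an absolute constant.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the lower bound and Section 5 the upper bounds. Section 6 compares them with previous results, and Section 7 concludes.

## 2 Related Work

Private ERM under PL is analyzed in [5], with a factor $\log^2n$ that [1] reduces to $\log n$. Constrained and federated problems are treated in [6], and the Kurdyka–Łojasiewicz condition in [7]. The ERM bounds of [6,7] for smooth PL losses are linear in $\kappa$. The lower bounds used in this line come from convex instances [3,8]. Assuming PL on all datasets is customary in stability analysis [11].

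For general non-convex Lipschitz losses, a lower bound of order $m/(n\epsilon)$, up to logarithms, is obtained in [9] from the hardness of private selection [10]. We also use selection. The new step is to hide it inside a smooth loss for which every small mixture is PL.

Our upper bounds borrow several ideas. Lemma 5 is a quantitative analogue of the characterization of functions that are invex with a common kernel [12]. Theorem 2 combines Carathéodory's theorem, Maurey's sampling argument and pivotal rounding [14]. Algorithm 1 uses exponential-weights aggregation for squared loss [13], with restarts in the spirit of [16]. Algorithm 2 starts with a variant of the generalized exponential mechanism [15]. To our knowledge, the dependence of the private risk on $s$ has not been studied.

## 3 Preliminaries

### 3.1 Notations and Assumptions

A loss is a function $\ell:\mathbb R^m\times\mathcal D\to\mathbb R$, where $\mathcal D$ is the data universe. A *mixture* $P$ is a finitely supported distribution on $\mathcal D$. We write $F_P(\theta)=\mathbb E_{z\sim P}\,\ell(\theta,z)$ and $F_P^*=\inf F_P$. A dataset $D\in\mathcal D^n$ defines a mixture through its empirical distribution. The **excess empirical risk** is $\Delta(\theta)=F_D(\theta)-F_D^*$. Norms are Euclidean, and $c,C$ denote positive absolute constants.

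**Definition 1 (Regular loss).** A loss is regular with parameters $(G,L,R)$ if:

- every $\nabla\ell(\cdot,z)$ is $L$-Lipschitz;
- $\|\nabla\ell(\theta,z)-\nabla\ell(\theta,z')\|\le G$ for all $\theta,z,z'$;
- every $F_P$ has a global minimizer of norm at most $R$.

**Definition 2 ($s$-wise PL).** A function $F$ is $\mu$-PL if $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-\inf F)$ for all $\theta$. A loss is $s$-wise PL if $F_P$ is $\mu$-PL whenever $P$ has at most $s$ atoms.

**Remark 1.** We bound gradient differences because a global Lipschitz bound excludes even strongly convex losses [6]. Our condition holds for a $G/2$-Lipschitz loss plus any common regularizer.

Throughout, we assume
$$\kappa=L/\mu\ge40,\qquad R\ge G/\mu,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\epsilon/10 .$$
We put $\gamma_s=(\frac1s-\frac1{m+1})_+$ and, for $s\le m$,
$$\Lambda=\log\frac{3\mu R}{G\sqrt{\gamma_s}}\ge1 .$$
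Replacing $\ell(\theta,z)$ by $a\,\ell(\theta/t,z)$ preserves $\kappa$ and $\mu R/G$. It multiplies both the risk and $G^2/\mu$ by $a$. In each proof we may therefore choose the values of $G$ and $\mu$.

### 3.2 Differential Privacy

**Definition 3 ([2]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'\in\mathcal D^n$ that differ in one record.

The **minimax risk** is
$$\mathcal E_s=\sup_\ell\ \inf_{\mathcal A}\ \sup_D\ \mathbb E\,\Delta(\mathcal A(D)),$$
where $\ell$ is regular and $s$-wise PL, and $\mathcal A$ is $(\epsilon,\delta)$-DP. The algorithm knows $\ell$, and its running time is unrestricted. We use the following known results.

**Lemma 1.**

(a) *Gaussian noise [17].* Suppose adaptively chosen statistics of $\ell_2$-sensitivity $S_t$ are released with noise $\mathcal N(0,\sigma_t^2I)$, and $\sum_tS_t^2/(2\sigma_t^2)\le\rho$. The release is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

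(b) *Exponential mechanism [18,2].* Let a score $q$ on a finite set $U$ have sensitivity $S$. Sampling $u$ with probability proportional to $e^{-\epsilon q(u)/(2S)}$ is $(\epsilon,0)$-DP. With probability at least $1-e^{-x}$, it gives $q(u)\le\min q+\frac{2S}{\epsilon}(\log|U|+x)$.

(c) *Group privacy [2].* On datasets that differ in at most $1/\epsilon$ records, an $(\epsilon,\delta)$-DP algorithm satisfies the inequality of Definition 3 with parameters $(1,e\delta/\epsilon)$.

**Lemma 2 ([3, Section 5]).** Let $\delta=o(1/n)$. Every $(\epsilon,\delta)$-DP estimator of the mean of $n$ points in the unit ball of $\mathbb R^m$ has expected squared error $\Omega(\min\{1,m/(n\epsilon)^2\})$ on some dataset.

## 4 Lower Bound for at Most $m$ Records

**Theorem 1.** Let $1\le s\le m$ and $n\ge24\sqrt{m/\gamma_s}$. There is a regular, $s$-wise PL loss on a finite universe such that every $(\epsilon,\delta)$-DP algorithm satisfies, on some dataset,
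$$\mathbb E\,\Delta(\mathcal A(D))\ \ge\ c\,\frac{G^2}{\mu}\,\min\{1,\kappa\sqrt{\gamma_s}\}\,\min\left\{\gamma_s,\ \frac{\sqrt{\gamma_s}\,\big(m+(m-s)\Lambda\big)}{n\epsilon}\right\}.$$

Each record will carry a linear term whose coefficient is a vertex of a simplex around the origin. No $s$ vertices can cancel, so every small mixture has a slope. This slope dominates a family of shallow wells. On a dataset that balances all the vertices, the slope vanishes and the algorithm must find a deep well.

Before the proof, we construct the simplex. Let $d=\lfloor(m+s)/2\rfloor$ and $b=\sqrt{\gamma_s}/2\le1/2$. Then
$$s\le d\le m,\qquad d\ge\frac m2,\qquad m-d\ge\frac{m-s}2,\qquad b^2\le\frac{d+1-s}{s(d+1)}. \tag{1}$$
The last inequality uses $d+1-s\ge(m+1-s)/2$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$ and $\bar{\mathbf e}=d^{-1/2}\sum_j\mathbf e_j$. With $\Pi$ the orthogonal projection onto $\bar{\mathbf e}^\perp$, define
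$$v_0=-\bar{\mathbf e},\qquad v_j=\Pi\mathbf e_j+b\,\bar{\mathbf e}\quad(1\le j\le d).$$

**Lemma 3.** Let $(q_0,\dots,q_d)$ be a probability vector with at most $s$ nonzero entries, and let $x=\sum_jq_jv_j$. Then $q_0\le2\|x\|$ and $b\le3\|x\|$.

*Proof.* We have $\langle x,\bar{\mathbf e}\rangle=(1-q_0)b-q_0$. We claim that $(1-q_0)b\le\|x\|$. This is clear for $q_0\in\{0,1\}$. Otherwise $s\ge2$, and at most $s-1$ of $q_1,\dots,q_d$ are nonzero. By Cauchy–Schwarz and (1),
$$\|\Pi x\|^2=\sum_{j\ge1}q_j^2-\frac{(1-q_0)^2}{d}\ge(1-q_0)^2\,\frac{d+1-s}{(s-1)d}\ge(1-q_0)^2b^2 .$$
This proves the claim. Hence $q_0\le(1-q_0)b+\|x\|\le2\|x\|$ and $b\le(1-q_0)b+q_0\le3\|x\|$. ∎

*Proof of Theorem 1.* Normalize $G=2$ and $\mu=1/20$. Then $L=\kappa/20$ and $R=40R_0$, where $R_0=\mu R/G\ge1$. Set
$$r=b/6,\qquad h=r/32,\qquad \beta=\min\{1,\kappa h/20\},\qquad B=\beta h/16 .$$

**Step 1: balanced counts.** The weights $q_0^*=\frac b{1+b}$ and $q_j^*=\frac1{(1+b)d}$ satisfy $\sum_jq_j^*v_j=0$. Round the numbers $nq_j^*$ up or down to integers $n_j$ with sum $n$, and let $\bar v=\frac1n\sum_jn_jv_j$.

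The rounding errors sum to zero and are smaller than 1 in absolute value. So $\|\Pi(n\bar v)\|^2\le d$ and $|\langle n\bar v,\bar{\mathbf e}\rangle|\le1+b$. Since $nb\ge12\sqrt m$, we get
$$\|\bar v\|\le 2\sqrt m/n\le b/6,\qquad n_0\ge nb/2. \tag{2}$$

**Step 2: the loss.** Write $\theta=(\theta',\theta'')\in\mathbb R^d\times\mathbb R^{m-d}$, and call $\{\|\theta'\|\le r\}$ the *tube*. Take maximal $2h$-separated subsets of the ball of radius $r/2$ in $\mathbb R^d$ and of the ball of radius $R_0$ in $\mathbb R^{m-d}$. Let $u_1,\dots,u_N$ enumerate their product. Comparing volumes and using (1),
$$N\ge8^d\Big(\frac{R_0}{2h}\Big)^{m-d}\ge8,\qquad \log N\ge\tfrac12\big(m+(m-s)\Lambda\big). \tag{3}$$

The function $\chi(w)=(1-\|w\|^2)_+^2$ is 2-Lipschitz and 8-smooth. For $S\subseteq[N]$, let
$$\phi_S(\theta)=B\sum_{a\in S}\chi\big((\theta-u_a)/h\big).$$
The supports of the summands have disjoint interiors and lie inside the tube. Thus $0\le\phi_S\le B$ and $\|\nabla\phi_S\|\le1/8$. Moreover, $\nabla\phi_S$ is Lipschitz with constant $\beta/(2h)\le\kappa/40$.

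The universe consists of *anchors* $j\in[d]$ and *voters* $S\subseteq[N]$. With $W(\theta)=\frac12(\|\theta'\|-r)_+^2$, define
$$\ell(\theta,j)=W(\theta)+\langle v_j-\bar v,\theta'\rangle,\qquad \ell(\theta,S)=W(\theta)+\langle v_0-\bar v,\theta'\rangle-\phi_S(\theta).$$

These losses have smoothness at most $1+\kappa/40\le L$. Since $\|v_i-v_j\|\le\sqrt{13}/2$, their gradients differ by at most 2. Every mixture has the form
$$F(\theta)=W(\theta)+\langle y,\theta'\rangle-\psi(\theta),\qquad 0\le\psi\le q_0B,\qquad\|\nabla\psi\|\le q_0/8,$$
where $q_0$ is the total weight of the voters and $\|y\|\le2$. The ball of radius $R_0+3\le R$ contains the support of $\psi$ and a minimizer of $F+\psi$. It therefore contains a minimizer of $F$, and the loss is regular.

**Step 3: the loss is $s$-wise PL.** Suppose the mixture has at most $s$ atoms, and put $Y=\|y\|$. Then $y=x-\bar v$ with $x$ as in Lemma 3. By (2), $Y\ge\|x\|/2$, so $r\le Y$ and $q_0\le4Y$. In particular, $\psi\le Y^2/2$ and $\|\nabla\psi\|\le Y/2$.

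The minimum of $F+\psi$ is $-rY-Y^2/2$, attained outside the tube. Inside the tube, $F\ge-rY-Y^2/2$ as well. Hence $F^*=-rY-Y^2/2$.

Inside the tube, $\|\nabla F\|\ge Y/2$, and so
$$F-F^*\le2rY+Y^2/2\le\tfrac52Y^2\le10\|\nabla F\|^2 .$$
Outside the tube, write $\theta'=(r+t)w$ with $t>0$ and $\|w\|=1$, and let $\tau=\langle w,y\rangle/Y$. Then $\|\nabla F\|=\|tw+y\|$ and
$$F-F^*=\tfrac12\|\nabla F\|^2+rY(1+\tau).$$
If $\tau\ge0$, then $\|\nabla F\|^2\ge Y^2$. If $\tau<0$, then $\|\nabla F\|^2\ge Y^2(1-\tau^2)\ge Y^2(1+\tau)$. In both cases $F-F^*\le\frac52\|\nabla F\|^2$. Thus $F$ is $\frac1{20}$-PL.

**Step 4: hard datasets.** Let
$$g=\min\{\lfloor1/\epsilon\rfloor,n_0\},\qquad k=\min\{\lfloor\tfrac13\log_2N\rfloor,\lfloor n_0/g\rfloor\}\ge1 .$$
Considering which term attains the second minimum gives
$$gk\ge\min\Big\{\frac{n_0}2,\frac{\log_2N}{12\epsilon}\Big\}. \tag{4}$$
Draw independent uniform subsets $S_1,\dots,S_k$ of $[N]$. Let $D$ contain $n_j$ copies of each anchor $j$, $g$ copies of each $S_i$, and $n_0-gk$ copies of $\varnothing$. The linear terms cancel, so
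$$F_D=W-\frac gn\sum_{i=1}^k\phi_{S_i}.$$
With probability at least $1-\exp(-N2^{-k})\ge1-e^{-4}$, some index $a$ lies in every $S_i$. In that case $F_D(u_a)=-gkB/n$. Since $F_D^*\le0$ always,
$$\mathbb EF_D^*\le-(1-e^{-4})\,gkB/n .$$

Let $X_i=1-\phi_{S_i}/B\in[0,1]$, and obtain $D_i$ from $D$ by replacing the $i$-th group by copies of $\varnothing$. Each $\theta$ lies in at most one well, and $\mathcal A(D_i)$ is independent of $S_i$. Hence $\mathbb EX_i(\mathcal A(D_i))\ge1/2$. Applying Lemma 1(c) conditionally on $S_1,\dots,S_k$ gives
$$\mathbb EX_i(\mathcal A(D))\ge\frac1{2e}-\frac\delta\epsilon\ge0.083 .$$
As $W\ge0$, we obtain
$$\mathbb E\,\Delta(\mathcal A(D))\ge(0.083-e^{-4})\,\frac{gkB}n\ge0.06\,\frac{gkB}n .$$
Some fixed dataset attains this bound. Finally, $B\ge c\min\{1,\kappa\sqrt{\gamma_s}\}\sqrt{\gamma_s}$, and (2)–(4) give the theorem. ∎

**Remark 2.** Take $s=1$, $\kappa=40$ and $R=G/\mu$. On the ball of radius $R$, each loss above is PL, smooth and $\mathcal O(G)$-Lipschitz. Yet the risk is $\Omega(mG^2/(\mu n\epsilon))$ for large $n$. So Theorems 1 and 6 of [1] cannot hold with PL read record by record. This applies to every private algorithm, including those that choose their noise by influence functions.

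## 5 Matching Upper Bounds

In the lemmas, algorithms and proofs of this section we normalize $G=\mu=1$, so that $L=\kappa$. All losses are regular. Smoothness gives $\|\nabla F_D\|^2\le2L\Delta$, and therefore
$$\Delta(u)\le2\Delta(x)+L\|u-x\|^2\qquad\text{for all }u,x. \tag{5}$$

### 5.1 The PL Defect

**Definition 4.** A loss has *defect* $\gamma\ge0$ if, for every mixture $P$ and all $\theta,u$,
$$2\mu\big(F_P(\theta)-F_P(u)\big)\le\|\nabla F_P(\theta)\|^2+\gamma G^2 .$$

**Theorem 2.** (a) An $s$-wise PL loss has defect $\gamma_s$. (b) If $F_D$ is $\mu$-PL for every $D\in\mathcal D^n$, the loss has defect $m/(4n^2)$.

*Proof.* Fix $\theta,u,P$. Consider the mixtures on the support of $P$ that have the same gradient at $\theta$ as $P$. They form a polytope defined by nonnegativity and $m+1$ linear equations. The linear function $Q\mapsto F_Q(\theta)-F_Q(u)$ is maximized at a vertex, and a vertex has at most $m+1$ atoms. So we may assume that $P$ has at most $m+1$ atoms.

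Let $Q$ be a random mixture with $\mathbb EQ=P$ such that $F_Q$ is always PL. Then
$$2\big(F_P(\theta)-F_P(u)\big)\le\mathbb E\|\nabla F_Q(\theta)\|^2=\|\nabla F_P(\theta)\|^2+\mathbb E\|\nabla F_Q(\theta)-\nabla F_P(\theta)\|^2 .$$
We build $Q$ by a martingale of transfers between two atoms. A transfer moves mass $x$ in one direction with probability $x'/(x+x')$, and otherwise moves mass $x'$ in the other direction. It has mean zero and adds at most $xx'$ to the last term above.

(a) While there are $j>s$ atoms, let $x,x'$ be the two smallest weights. The transfer removes one of these two atoms. Since $x+x'\le2/j$, we have $xx'\le j^{-2}$. The total is at most $\sum_{j=s+1}^{m+1}j^{-2}\le\gamma_s$.

(b) If one weight is not a multiple of $1/n$, then at least two are not. Pick two such atoms, and let $x,x'$ be the smallest transfers in the two directions that make one of their weights a multiple of $1/n$. Then $x+x'\le1/n$, so $xx'\le1/(4n^2)$. After at most $m$ transfers, $Q$ is a dataset of size $n$. ∎

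**Remark 3.** Part (a) contains a statement of Helly type: if all mixtures of $m+1$ records are $\mu$-PL, then all mixtures are.

The next lemma, an Ekeland-type argument, takes the place of quadratic growth.

**Lemma 4.** Under defect $\gamma$, for every $D$ and $\theta$ there is an $x$ with
$$\|x-\theta\|\le2\sqrt{\Delta(\theta)},\qquad\|\nabla F_D(x)\|^2\le\Delta(x)\le\gamma .$$

*Proof.* Let $x$ minimize the coercive function $\sqrt{\Delta(x)}+\frac12\|x-\theta\|$. Comparison with $\theta$ gives the first claim. If $\Delta(x)=0$, the gradient vanishes. Otherwise minimality gives $\|\nabla\sqrt\Delta(x)\|\le1/2$, that is, $\|\nabla F_D(x)\|^2\le\Delta(x)$. Definition 4 then yields $2\Delta(x)\le\Delta(x)+\gamma$. ∎

### 5.2 Denoised Private Gradient Descent

Noisy gradient descent adds all $m$ coordinates of the noise to the model, and the loss may have curvature $L$ in each of them. We use the noisy gradients only to learn a prediction of the true gradient. The following lemma shows that every point with a lower risk supplies a useful prediction, and that this prediction does not depend on the data.

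**Lemma 5.** Under defect $\gamma$, for all $\theta,u$ there is a vector $p(\theta,u)$ in the closed convex hull of $\{\nabla\ell(\theta,z):z\in\mathcal D\}$ such that every mixture $P$ satisfies
$$2\big(F_P(\theta)-F_P(u)\big)-\gamma\le\|\nabla F_P(\theta)\|^2-\|\nabla F_P(\theta)-p(\theta,u)\|^2 . \tag{6}$$

*Proof.* Let $H\subset\mathbb R^{m+1}$ be the closure of the set of pairs $(\nabla F_P(\theta),F_P(\theta)-F_P(u))$. It is convex. It is also compact, because the difference of any two losses is 1-Lipschitz. The function $(g,a)\mapsto2a-\|g\|^2$ has a unique maximizer $(p,a_0)$ on $H$, and its maximum is at most $\gamma$.

First-order optimality gives $a-a_0\le\langle p,g-p\rangle$ for all $(g,a)\in H$. Therefore
$$2a\le(2a_0-\|p\|^2)+2\langle p,g\rangle-\|p\|^2\le\gamma+\|g\|^2-\|g-p\|^2 .$$
Take $p(\theta,u)=p$. It is continuous in $\theta$, since $H$ varies continuously and the maximizer is unique. ∎

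> **Algorithm 1: Denoised private gradient descent**
>
> **Input:** dataset $D$, start $\theta_0$, budget $\rho'$, prior $w_0$ on a countable set $U\subset\mathbb R^m$.
>
> 1. Set $T=\lceil\max\{8\kappa,4\rho'n^2\}\rceil$, $\sigma^2=T/(2\rho'n^2)$ and $\lambda=1/(2\sigma^2+4)$.
> 2. For $t=0,\dots,T-1$:
>    - set $\bar p_t=\sum_uw_t(u)\,p(\theta_t,u)$ and $\theta_{t+1}=\theta_t-\bar p_t/L$;
>    - release $y_t=\nabla F_D(\theta_t)+\zeta_t$, where $\zeta_t\sim\mathcal N(0,\sigma^2I_m)$;
>    - set $w_{t+1}(u)\propto w_t(u)\exp(-\lambda\|y_t-p(\theta_t,u)\|^2)$.
> 3. Return $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

**Theorem 3.** For a loss with defect $\gamma$, Algorithm 1 with restarts is $(\epsilon,\delta)$-DP and satisfies, for every $D$,
$$\mathbb E\,\Delta(\theta_{priv})\le\frac{G^2}\mu\left(4\gamma+\frac{81\,m\log\kappa\,\log(1/\delta)}{n^2\epsilon^2}\right).$$
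In particular, suppose that the loss is $(m+1)$-wise PL, or that every dataset of size $n$ is PL. Then the risk is at most $82\,mG^2\log\kappa\log(1/\delta)/(\mu n^2\epsilon^2)$.

Before the proof, we analyze a single run.

**Lemma 6.** For every $D$ and every $u\in U$, Algorithm 1 satisfies
$$\mathbb E\,\Delta(\hat\theta)\le\Delta(u)+\frac\gamma2+\frac{\Delta(\theta_0)}8+\frac{\log(1/w_0(u))}{\rho'n^2}.$$

*Proof.* Write $g_t=\nabla F_D(\theta_t)$ and $p_t(u)=p(\theta_t,u)$. Define
$$\Gamma_t(u)=\|y_t-p_t(u)\|^2-\|y_t-\bar p_t\|^2,\qquad Z_t=\sum_uw_t(u)e^{-\lambda\Gamma_t(u)} .$$
Condition on the past. Let $f_u=p_t(u)-\bar p_t$ and $x_u=2\lambda\langle g_t-\bar p_t,f_u\rangle$. The vectors $g_t$, $p_t(u)$ and $\bar p_t$ lie in a set of diameter at most 1. Hence $|x_u|\le2\lambda\|f_u\|\le1/2$. The Gaussian moment generating function and the choice of $\lambda$ give
$$\mathbb Ee^{-\lambda\Gamma_t(u)}=e^{x_u-(\lambda-2\lambda^2\sigma^2)\|f_u\|^2}=e^{x_u-4\lambda^2\|f_u\|^2}\le e^{x_u-x_u^2}\le1+x_u .$$
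Since $\sum_uw_t(u)x_u=0$, we get $\mathbb EZ_t\le1$, and so $\mathbb E\log Z_t\le0$.

Next, $1\ge w_T(u)=w_0(u)\,e^{-\lambda\sum_t\Gamma_t(u)}/\prod_tZ_t$. Taking logarithms and expectations,
$$\sum_t\mathbb E\big[\|g_t-\bar p_t\|^2-\|g_t-p_t(u)\|^2\big]\le\lambda^{-1}\log(1/w_0(u)). \tag{7}$$
Smoothness gives $F_D(\theta_{t+1})\le F_D(\theta_t)-\frac1{2L}(\|g_t\|^2-\|g_t-\bar p_t\|^2)$. Summing over $t$,
$$\sum_t\big(\|g_t\|^2-\|g_t-\bar p_t\|^2\big)\le2L\Delta(\theta_0). \tag{8}$$
We add (7) and (8) and apply (6):
$$2\sum_t\mathbb E\big[\Delta(\theta_t)-\Delta(u)\big]\le T\gamma+2L\Delta(\theta_0)+\lambda^{-1}\log(1/w_0(u)).$$
Since $\sigma^2\ge2$, we have $\lambda^{-1}\le4\sigma^2=2T/(\rho'n^2)$. Dividing by $2T$ and using $T\ge8L$ proves the lemma. ∎

*Proof of Theorem 3.* Let $\rho=\epsilon^2/(9\log(1/\delta))$ and $\theta^{(0)}=0$. Choose $K\ge1$ with $4^{-K}LR^2\le1/(\rho n^2)$. For $k=1,\dots,K$, put $\rho_k=2^{k-K-1}\rho$ and $A_k=1/(\rho_kn^2)$. Obtain $\theta^{(k)}$ by running Algorithm 1 from $\theta^{(k-1)}$ with budget $\rho_k$ and
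$$U=\theta^{(k-1)}+\sqrt{A_k/\kappa}\;\mathbb Z^m,\qquad w_0(u)\propto\exp\Big(-\frac{\|u-\theta^{(k-1)}\|^2}{32A_k}\Big).$$

*Privacy.* The data enter only through the gradients in $y_t$, which have sensitivity $1/n$. Run $k$ contributes $\rho_k$ to the sum in Lemma 1(a), and $\sum_k\rho_k\le\rho$. Since $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$, the whole trajectory is $(\epsilon,\delta)$-DP.

*Utility.* Write $\Delta_k=\Delta(\theta^{(k)})$ and condition on $\theta^{(k-1)}$. Take the point $x$ that Lemma 4 assigns to $\theta^{(k-1)}$. Round each coordinate of $x$ toward $\theta^{(k-1)}$ to get $u\in U$. Then $\|u-\theta^{(k-1)}\|^2\le4\Delta_{k-1}$, and (5) gives $\Delta(u)\le2\gamma+mA_k$.

The normalizing constant of $w_0$ is at most $(1+\sqrt{32\pi\kappa})^m\le(2\kappa)^m$. Hence
$$A_k\log(1/w_0(u))\le\Delta_{k-1}/8+mA_k\log(2\kappa).$$
By Lemma 6 and $1+\log(2\kappa)\le2\log\kappa$,
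$$\mathbb E\Delta_k\le\tfrac14\,\mathbb E\Delta_{k-1}+\tfrac52\gamma+2mA_k\log\kappa .$$
We unroll this recursion, using $A_k=2^{K-k+1}/(\rho n^2)$ and $\Delta_0\le LR^2/2$:
$$\mathbb E\Delta_K\le4^{-K}\Delta_0+\frac{10}3\gamma+\frac{8m\log\kappa}{\rho n^2}\le4\gamma+\frac{9m\log\kappa}{\rho n^2}.$$
This is the first claim with $\theta_{priv}=\theta^{(K)}$. The second follows from Theorem 2. ∎

### 5.3 Below the Defect

For $s\le m$, the bound of Theorem 3 stops improving at $\gamma_s$. To go further, we show that nearly optimal points can be compared with low sensitivity. In this subsection $r=\sqrt{\gamma_s}$ and $r_j=2^{-j}r$. Define
$$\omega(\theta,u)=\sup_{z,z'}\big|\ell(\theta,z)-\ell(u,z)-\ell(\theta,z')+\ell(u,z')\big|,\qquad M_j(u)=\min_{\|\theta-u\|\le r_j}F_D(\theta).$$
The function $\omega$ is a pseudometric that does not depend on $D$, and $\omega(\theta,u)\le\|\theta-u\|$.

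> **Algorithm 2: Private selection and refinement**
>
> **Input:** dataset $D$, depth $J$.
>
> 1. Let $U_0$ be an $r$-net of the ball of radius $R$, with $|U_0|\le(1+2R/r)^m\le e^{m\Lambda}$. Select $u_0\in U_0$ by the exponential mechanism with budget $\epsilon/2$ and score
> $$q(u)=\max_{u'\in U_0}\frac{M_0(u)-M_0(u')}{\omega(u,u')+2r}.$$
> 2. For $j=1,\dots,J$, let $U_j$ be an $r_j$-net of the ball of radius $r_{j-1}$ around $u_{j-1}$, contained in that ball, with $|U_j|\le5^m$. Select $u_j\in U_j$ by the exponential mechanism with budget $\epsilon_j=\frac\epsilon4(2/3)^j$ and score $M_j(u)-F_D(u_{j-1})$.
> 3. Return $u_J$.

**Theorem 4.** Let the loss be $s$-wise PL with $s\le m$, and put $\xi=m\Lambda/(n\epsilon)$. For $J$ large enough, Algorithm 2 is $(\epsilon,0)$-DP and satisfies, for every $D$,
$$\mathbb E\,\Delta(u_J)\le C\,\frac{G^2}\mu\big(\sqrt{\gamma_s}\,\xi+\xi^2\big).$$

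The proof needs one more lemma.

**Lemma 7.** For every $D$ and all $\theta,u$, we have $\omega(\theta,u)\le2\sqrt{\Delta(\theta)}+2\sqrt{\Delta(u)}+7r$.

*Proof.* By Theorem 2 the defect is $r^2\le1$. Let $x,x'$ be the points that Lemma 4 assigns to $\theta,u$. It suffices to show that $\omega(x,x')\le7r$.

Put $f(z)=\ell(x,z)-\ell(x',z)$ and $\bar f=F_D(x)-F_D(x')$, so that $|\bar f|\le r^2$. Let $Q$ give weight $1-r$ to $D$ and weight $r$ to a record $z$. Then $\|\nabla F_Q(x)\|\le2r$, and Definition 4 gives
$$2\bar f+2r\big(f(z)-\bar f\big)\le5r^2 .$$
Thus $f(z)-\bar f\le7r/2$. Exchanging $x$ and $x'$ gives $|f(z)-\bar f|\le7r/2$ for every $z$, which proves the lemma. ∎

*Proof of Theorem 4.*

*Privacy.* Replacing one record adds a $(1/n)$-Lipschitz function to $F_D$. So $M_0(u)-F_D(u)$ changes by at most $r/n$, while $F_D(u)-F_D(u')$ changes by at most $\omega(u,u')/n$. Hence $q$ has sensitivity $1/n$. The score in round $j$ involves only points within $3r_j$ of $u_{j-1}$, so it has sensitivity $3r_j/n$. The budgets sum to at most $\epsilon$.

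*Utility.* Let $u^*\in U_0$ lie within distance $r$ of a minimizer. Then $M_0(u^*)=F_D^*$ and $q(u^*)=0$. Also $q\ge0$. Lemma 1(b) gives $\mathbb Eq(u_0)\le C\xi$ and $\mathbb Eq(u_0)^2\le C\xi^2$.

Put $X=M_0(u_0)-F_D^*$. Apply Lemma 7 to the points that attain $M_0(u_0)$ and $M_0(u^*)$. This gives $\omega(u_0,u^*)\le2\sqrt X+9r$, and therefore
$$X\le q(u_0)\big(2\sqrt X+11r\big)\le\tfrac12X+2q(u_0)^2+11r\,q(u_0).$$
It follows that $\mathbb EX\le C(r\xi+\xi^2)$.

The net property gives $\min_{U_j}M_j\le M_{j-1}(u_{j-1})$. By Lemma 1(b),
$$\mathbb EM_j(u_j)-\mathbb EM_{j-1}(u_{j-1})\le\frac{6r_j(m\log5+1)}{n\epsilon_j}\le C\Big(\frac34\Big)^j\frac{rm}{n\epsilon}.$$
These increments sum to at most $Cr\xi$. Finally, (5) gives $\Delta(u_J)\le2(M_J(u_J)-F_D^*)+Lr_J^2$. Choosing $J$ with $Lr_J^2\le r\xi$ completes the proof. ∎

### 5.4 The Minimax Risk

**Theorem 5.** Let $n\epsilon\ge\sqrt m$ and $\delta=o(1/n)$. If $s\le m$, assume also that $\kappa\ge\gamma_s^{-1/2}$. Then
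$$\mathcal E_s\ge c\,\frac{G^2}\mu\left[\frac m{n^2\epsilon^2}+\min\left\{\gamma_s,\frac{\sqrt{\gamma_s}\,(m+(m-s)\Lambda)}{n\epsilon}\right\}\right],$$
$$\mathcal E_s\le C\,\frac{G^2}\mu\left[\frac{m\log\kappa\log(1/\delta)}{n^2\epsilon^2}+\min\left\{\gamma_s,\frac{\sqrt{\gamma_s}\,m\Lambda}{n\epsilon}\right\}\right].$$
For $s>m$, both minima are read as zero.

*Proof.* For the upper bound, use Theorem 4 when $s\le m$ and $\xi\le\sqrt{\gamma_s}$. Otherwise use Theorems 2 and 3.

For the lower bound, the loss $\frac\mu2\|\theta-z\|^2$ with $\|z\|\le G/(2\mu)$ is regular and $s$-wise PL for every $s$. Lemma 2 therefore gives the first term. For $s\le m$, Theorem 1 gives the second term when $n\ge24\sqrt{m/\gamma_s}$. For smaller $n$ we have $\gamma_s\le576\,m/n^2$, so the first term already dominates up to a constant. ∎

**Remark 4.** The threshold at $m+1$ does not need a large condition number. Fix $m,G,\mu,R,\epsilon$ and any $\kappa\ge40$. Theorems 1, 3 and 4 give $\mathcal E_s=\Theta(1/n)$ for every $s\le m$, and $\mathcal E_s=\mathcal O(\log(1/\delta)/n^2)$ for every $s\ge m+1$.

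## 6 Comparison with Related Work

Table 1 lists excess empirical risks in units of $G^2/\mu$, with $\Psi=m\log(1/\delta)/(n^2\epsilon^2)$. The recursion in [1] omits the variance of the sampled gradient, so we list the bound that it gives for full gradients. The last two rows assume $\kappa\ge\gamma_s^{-1/2}$ and large $n$.

**Table 1.** Excess empirical risk under different forms of the PL condition.

| Result | PL is assumed for | Risk |
|---|---|---|
| [1] | the input dataset | $\mathcal O(\kappa\log n\cdot\Psi)$ |
| [6], [7] | the input dataset | $\widetilde{\mathcal O}(\kappa\,\Psi)$ |
| Theorem 3 | every dataset of size $n$ | $\mathcal O(\log\kappa\cdot\Psi)$ |
| Theorem 3 | mixtures of $m+1$ records | $\mathcal O(\log\kappa\cdot\Psi)$ |
| Theorems 1, 4 | mixtures of $m$ records | between $c/(n\epsilon)$ and $C\Lambda/(n\epsilon)$ |
| Theorems 1, 4 | mixtures of $s\le m/2$ records | $\Theta\big(m\Lambda/(\sqrt s\,n\epsilon)\big)$ |

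The convex lower bounds [3,8] have order $1/n^2$ and do not depend on $s$. Theorem 1 exceeds them by a factor of order $n$ for every $s\le m$. Compared with [9], it obtains order $1/n$ under smoothness and $m$-wise PL. By Theorem 3, this is the largest $s$ for which such a bound can hold.

When all datasets are PL, Theorem 3 reduces the dependence on $\kappa$ from linear to logarithmic. The methods of [1,5–7] keep two advantages: they need PL only on the input dataset, and they run in polynomial time. Our algorithms use the entire loss family and at least exponentially many candidate points. They establish what is statistically possible, and we make no claim of efficiency.

## 7 Conclusions

In this paper, we measure how much of the PL condition private ERM needs. If it holds for mixtures of at most $m$ records, the minimax risk has order $1/n$. One more record restores the strongly convex rate, up to a factor $\log\kappa$. For $\kappa\ge\gamma_s^{-1/2}$, the quantity $\gamma_s=(\frac1s-\frac1{m+1})_+$ determines all the intermediate rates up to logarithms.

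We have not determined whether the factor $\log\kappa$ is necessary, or the exact dependence on $\kappa$ when $\kappa<\gamma_s^{-1/2}$. Efficient algorithms and the excess population risk also remain open.
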